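\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Exp}{\mathsf{Exp}}

\title{Divergence or Evaluation Explosion Is Unavoidable\\ under Local Lipschitz Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective functions in data science often have gradients that are only locally Lipschitz continuous. Varner and Patel showed, for a list of known methods, that such an objective can make the optimality gap diverge or the number of objective evaluations explode. We prove that no method avoids both outcomes in dimension two or higher. Take any method, possibly randomized, that finds approximately stationary points of globally smooth functions, and give it unlimited free access to derivatives of all orders. We construct a nonnegative entire function on which, with probability one and at every sufficiently high accuracy, the optimality gap or the number of objective evaluations exceeds an arbitrary prescribed bound. One function serves for any countable family of methods, for almost every starting point and almost every choice of parameters. In contrast, there is a reliable method without objective evaluations in dimension one, and in every dimension for objectives that have a stationary point.
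\end{abstract}

\section{Introduction}

Many estimation problems in data science lead to objectives whose gradients are locally, but not globally, Lipschitz continuous \cite[\S 2]{VP24}. When the Hessian obeys a suitable known bound in terms of the gradient, step sizes can still be chosen to guarantee descent \cite{Li23,Tyurin}. Without such knowledge, a method can either trust its derivative information or check its progress by evaluating the objective. Both choices carry a risk. Patel and Berahas showed that gradient descent with diminishing step sizes can send the objective to infinity \cite{PB}. Varner and Patel gave similar examples for many other methods that do not check for descent \cite[\S 3]{VP24}. For four methods that do check, and any horizon $J$, they gave an objective on which the $j$th iterate costs $2^j$ objective evaluations for $j\le J$ \cite[\S 4]{VP24}. They concluded by calling for methods that avoid both problems.

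Each of these examples is fitted to one update rule and a chosen starting point, so they leave open whether a better method exists. The most general extension that we know is \cite[Proposition 1]{VP25}. It proves divergence for deterministic, one-dimensional, gradient-only methods whose iterates can be made to increase monotonically to infinity. That paper asks whether methods without objective evaluations can succeed under local Lipschitz smoothness, and it leaves multi-dimensional models to future work. There is a reason to think that they might succeed: a method that is free to query gradients anywhere can estimate objective differences by quadrature, and can keep refining its search for any feature that it stepped over.

We show that the choice between divergence and explosion is inherent in the problem class (Theorem~\ref{thm:main}). Fix a dimension $n\ge2$, a sequence $N_1,N_2,\dots$ growing as fast as we like, and any method that finds approximately stationary points of globally smooth functions. Then there is a nonnegative entire function on which the following holds almost surely for all large $j$: \emph{either the first iterate with gradient norm at most $2^{-j}$ has optimality gap at least $N_j$, or the method spends $N_j$ objective evaluations before it accepts such an iterate.} Derivative queries are not counted at all. Table~\ref{tab} compares this with the earlier results. We also show that the statement is false for $n=1$ (Proposition~\ref{prop:oned}), so it cannot be reached with one-dimensional examples such as those of \cite{PB,VP24,VP25}.

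\begin{table}[ht]
\centering\footnotesize
\caption{Negative results under local Lipschitz smoothness. Consistency is defined in Definition~\ref{def:consistent}.}\label{tab}
\begin{tabular}{@{}p{1.0in}p{1.55in}p{0.85in}p{1.05in}p{1.35in}@{}}\toprule
\textbf{Result}&\textbf{Methods}&\textbf{Start}&\textbf{Objective}&\textbf{Outcome}\\\midrule
\cite{PB}, \cite[\S3]{VP24}&Listed update rules&Chosen&One per rule&Divergence\\
\cite[\S4]{VP24}&Four update rules&Chosen&One per rule and horizon&$2^j$ evaluations, $j\le J$\\
\cite[Prop.~1]{VP25}&Deterministic, $n=1$, increasing iterates&Fixed&One per rule and start&Divergence\\
Theorem~\ref{thm:main}, Corollary~\ref{cor:family}&All consistent methods, randomized, any order, $n\ge2$&Almost every&One entire function per countable family&Divergence or explosion at any rate, for all large $j$\\\bottomrule
\end{tabular}
\end{table}

Oracle lower bounds address a different question. They are known for gradient-only methods on nonsmooth functions \cite[Theorem 3.2]{Jordan}, for randomized derivative-only methods in one dimension \cite[Theorem 3.1]{ZS}, and for methods that do not know the scale of the problem \cite{YY}. These bounds charge for derivative queries, and their hard function is chosen for a given budget or accuracy. Here derivatives are free, and one function must work for the whole infinite run.

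Several of our ingredients are borrowed. Changing a function between the points that a method visits is the idea behind \cite{Vavasis,PB,VP24,Jordan}. Nested intervals are used to hide a minimizer from a randomized method in \cite{KS}. Analytic approximation by a series of Gaussian convolutions goes back to Whitney \cite{Whitney}. Adaptive observation of a Gaussian function, and the assembly of one hard instance from successive perturbations, are standard in information-based complexity \cite{TWW}. The main new step is Proposition~\ref{prop:lift}. It raises the objective at the points that a method is about to evaluate, in a way that is unlikely to be detected and that creates no new points with small gradient.

\section{Optimization Methods and Their Failure Modes}

We consider the problem $\min_{\theta\in\R^n}F(\theta)$, where $F$ is bounded below. We write $\dot F$ and $\ddot F$ for the gradient and Hessian, and we use Euclidean norms. A point $\theta$ is \emph{$\epsilon$-stationary} if $\|\dot F(\theta)\|\le\epsilon$. A function on $\R^n$ is \emph{entire} if it extends holomorphically to $\mathbb{C}^n$. All derivatives of an entire function are locally Lipschitz continuous.

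\subsection{Notions of a Method}

\begin{definition}
A \emph{query} is a point $p\in\R^n$ together with a multi-index $\alpha$, and its \emph{answer} is $\partial^\alpha F(p)$. It is an \emph{objective evaluation} if $\alpha=0$, and a \emph{derivative query} otherwise. A \emph{method} draws a random seed $\omega$ and makes an infinite sequence of queries. Before each query it may \emph{accept} a point as the next of its iterates $\theta_0,\theta_1,\dots$. All of its decisions are measurable functions of $\omega$ and the answers received so far.
\end{definition}

The seed may include the starting point and the parameters. Memory, computation and the number of queries between iterates are unrestricted. A method that stops is regarded as making idle derivative queries from then on.

\begin{definition}\label{def:consistent}
A function is \emph{benign} if it is entire and bounded below, and each of its partial derivatives of positive order is bounded on $\R^n$. A method is \emph{consistent} if, on every benign function, $\inf_k\|\dot F(\theta_k)\|=0$ almost surely. (The infimum is $\infty$ if nothing is accepted.)
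\end{definition}

Consistency asks for neither descent nor a rate. A method that is not consistent already fails, with positive probability, on a function that is globally Lipschitz continuous together with all of its derivatives. We therefore need only consider consistent methods.

\subsection{Notions of Failure}

An arbitrary method can make its cost per iterate small by accepting the same point many times. For this reason we index cost by accuracy, whereas \cite[\S4]{VP24} indexes it by iteration.

\begin{definition}
Given positive integers $N_1,N_2,\dots$, define two events for the run of a method on $F$.
\begin{itemize}
\item $\Div_j$: the method accepts a $2^{-j}$-stationary iterate, and the first such iterate $\theta$ satisfies $F(\theta)\ge F(0)+N_j$.
\item $\Exp_j$: the method makes $N_j$ objective evaluations without having accepted a $2^{-j}$-stationary iterate.
\end{itemize}
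\end{definition}

\section{Divergence or Evaluation Explosion for Every Method}

Our objective is a valley in the plane whose floor descends slowly to the right, so that points with small gradient lie far to the right. We repeatedly raise the terrain where the next objective evaluation is likely to fall. The raised terrain is bordered by thin dams, and a thin trench through the dams prevents stationary points from forming. The method may discover these features later, but by then we have added thinner ones. We first construct this modification, then show how to make it entire, and finally iterate it.

\subsection{Preliminaries}

Write $\theta=(x,y)\in\R^2$, and let $C_b^\infty$ be the set of smooth functions that are bounded together with each of their derivatives. Fix a smooth even function $v$ with $v=0$ on $[-1,1]$, $0\le v'\le3$ on $[0,\infty)$, and $v'=3$ on $[2,\infty)$. For $c\in\R$ and $r>0$, let $v_{c,r}(y)=r\,v((y-c)/r)$. Then $v_{c,r}\ge0$ and
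\begin{equation}\label{eq:v}
3|y-c|-6r\le v_{c,r}(y)\le3|y-c|.
\end{equation}
Our starting function is $f_0$, where
\[
g(x)=\frac{2}{1+2^x},\qquad f_0(x,y)=2+4\log_2(1+2^{-x})+v_{0,1/20}(y).
\]
Note that $\partial_xf_0=-2g$ and $f_0(0)=6$. Also $0<g<2$, and $g(x)>2^{-j}$ whenever $x\le j$ and $j\ge1$.

Let $f$ be smooth on $\R^2$, let $U\subset\R$ be a finite union of compact intervals, and let $X\ge1$. We call $(f,U)$ a \emph{valley beyond $X$} if the following properties hold for some $c\in\R$ and $r>0$, with $b(x)=f(x,c)$.

\begin{property}\label{P1}
$f-f_0\in C_b^\infty$ and $f\ge1+20r$.
\end{property}
\begin{property}\label{P2}
$\partial_xf(x,y)\le-2g(x)$ if $x\notin U$, and $\|\dot f(x,y)\|\ge3$ if $x\in U$.
\end{property}
\begin{property}\label{P3}
$f(x,y)=b(x)$ if $|y-c|\le r$.
\end{property}
\begin{property}\label{P4}
$f(x,y)\ge b(x)+v_{c,r}(y)$ if $x\ge X$.
\end{property}

By Properties \ref{P2} and \ref{P3}, the continuous function $b'$ never vanishes and is negative off $U$. Hence
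\begin{equation}\label{eq:floor}
b'\le-2g\ \text{ off }U,\qquad b'\le-3\ \text{ on }U.
\end{equation}
The pair $(f_0,\emptyset)$ is a valley beyond $1$, and a valley beyond $X$ is a valley beyond every larger number.

Fix a continuous function $H:\R\to(0,\infty)$. The \emph{exposed set} is the open set
\[
E(f,U,X)=\{(x,y):x>X,\ x\notin U,\ f(x,y)<H(x)\}.
\]
At any other point, the gradient norm is at least $g(X)$ or the value is at least $H(x)$. The next proposition is our building block. In its application, $\mu$ describes where the method makes its queries.

\begin{proposition}\label{prop:lift}
Let $(f,U)$ be a valley beyond $X$, let $\mu$ be a finite Borel measure on $\R^2$, and let $\eta>0$. There are a valley $(\tilde f,\tilde U)$ beyond $X$, with $U\subset\tilde U\subset U\cup(X,\infty)$, and a Borel set $B$ with $\mu(B)<\eta$, such that the following hold for $P=\tilde f-f\in C_b^\infty$.
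\begin{enumerate}
\item $P=0$ for $x\le X-1$, and $\partial_xP=0$ for all sufficiently large $x$.
\item $P$ is constant near each point outside $B$, and $P=0$ outside $B\cup E(f,U,X)$.
\item $E(\tilde f,\tilde U,X)\subset B$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the exceptional set.} Only countably many horizontal or vertical lines have positive $\mu$-measure. We can therefore choose $c'$ and $r'>0$ so that the closed strip $\Sigma=\{|y-c'|\le4r'\}$ lies in $\{|y-c|<r\}$ and $\mu(\Sigma)<\eta/3$. The set $E'=E(f,U,X)\setminus\Sigma$ is open. Choose a compact set $C\subset E'$ with $\mu(E'\setminus C)<\eta/3$, a number $\rho>0$ such that every point within distance $2\rho$ of $C$ lies in $E'$, and a number $h>0$ with $h\ge H(x)$ for all $(x,y)\in C$.

Choose a grid $x_i=x_0+i\rho$, $i\in\mathbb Z$, such that every line $\{x=x_i\}$ is $\mu$-null. Let
\[
C_i=\{y:(x,y)\in C\text{ for some }x\in[x_i,x_{i+1}]\}.
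\]
Let $\lambda_i:\R\to[0,h]$ be smooth, equal to $h$ near $C_i$, and supported within distance $\rho$ of $C_i$; take $\lambda_i=0$ if $C_i$ is empty. Set $\Lambda(x,y)=\lambda_i(y)$ for $x\in[x_i,x_{i+1})$. The support of $\Lambda$ is a compact subset of $E'$. In particular, each $\lambda_i$ vanishes for $|y-c'|\le4r'$.

Call $i$ \emph{active} if $C_{i-1}\cup C_i\ne\emptyset$. There are finitely many active indices, and $\Lambda$ is smooth away from their grid lines. For active $i$, let $I_i=[x_i-w,x_i+w]$, and call $I_i\times\R$ a \emph{dam}. Choose $w\in(0,\rho/2)$ so small that the union $D$ of the dams has $\mu(D)<\eta/3$. The intervals $I_i$ are disjoint, and they lie in $(X,\infty)\setminus U$ by the choice of $\rho$. Put
\[
B=\Sigma\cup D\cup(E'\setminus C).
\]

\emph{Step 2: the trench.} In the interior of each $I_i$, choose disjoint nondegenerate compact intervals $J_i^1,J_i^2,J_i^3$, in this order from left to right. Make the total length of the $J_i^2$ less than $r/3$. There is then a smooth nondecreasing function $d:\R\to[9r,10r]$ such that $d'$ has compact support and $d'\ge3$ on every $J_i^2$. Define
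\[
V(x,y)=b(x)-d(x)+v_{c',r'}(y).
\]
Property~\ref{P1} gives $V-f\in C_b^\infty$. By \eqref{eq:v} and $|c-c'|<r$, we have $v_{c',r'}\le v_{c,r}+9r$. Properties \ref{P3} and \ref{P4} therefore give
\begin{equation}\label{eq:Vf}
V\le f\quad\text{on }\Sigma\cup\{x\ge X\}.
\end{equation}

Let $\chi(x)$ be smooth and nondecreasing, equal to $0$ for $x\le X-1$ and to $1$ for $x\ge X$. Let $\psi(y)\in[0,1]$ be smooth, equal to $1$ for $|y-c'|\le3r'$ and to $0$ for $|y-c'|\ge4r'$. Set
\[
\bar f=f+\chi\psi\,(V-f).
\]
Off $\Sigma$ we have $\bar f=f$. On $\Sigma$ we have $f=b$, so \eqref{eq:Vf} gives
\[
\partial_x\bar f=b'-\chi\psi\,d'+\chi'\psi\,(V-f)\le b'.
\]
By \eqref{eq:floor}, the pair $(\bar f,U)$ satisfies Property~\ref{P2}. For $x\ge X$ we have $\bar f\ge V$, with equality when $|y-c'|\le3r'$.

\emph{Step 3: the dams.} Off $D$, define $\tilde f=\bar f+\Lambda$. Let $\zeta(y)$ be smooth and nondecreasing in $|y-c'|$, equal to $0$ for $|y-c'|\le2r'$ and to $1$ for $|y-c'|\ge3r'$. On the dam $I_i\times\R$, consider
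\[
W_0=\bar f+\lambda_{i-1},\qquad W_1=V,\qquad W_2=V+M\zeta,\qquad W_3=\bar f+\lambda_i.
\]
The difference $W_3-V$ is bounded and vanishes for $|y-c'|\le3r'$. Hence we can choose $M>0$ with $W_3\le W_2$. All four functions are at least $V$. Since $I_i\cap U=\emptyset$, all four satisfy $\partial_xW_l\le-2g$. For $l=1,2,3$, let $s_l(x)$ be smooth and nondecreasing, equal to $0$ to the left of $J_i^l$ and to $1$ to its right. On the dam, define
\[
\tilde f=W_0+\sum_{l=1}^3s_l\,(W_l-W_{l-1}).
\]
This agrees with $\bar f+\Lambda$ near both edges of the dam, so $\tilde f$ is smooth. At each point of the dam it is a convex combination of two consecutive $W_l$. Let $\tilde U=U\cup\bigcup_iJ_i^2$.

\emph{Step 4: the new pair is a valley.} We check Property~\ref{P2} first. Off $D$ it is inherited from $\bar f$, because $\partial_x\Lambda=0$ there and $\Lambda$ vanishes near $U\times\R$. In a dam, suppose that $x\notin J_i^2$. Then $\partial_x\tilde f$ is a convex combination of the $\partial_xW_l$ plus the term
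\[
s_1'(W_1-W_0)+s_3'(W_3-W_2)\le0,
\]
so $\partial_x\tilde f\le-2g$. Now suppose that $x\in J_i^2$. Near such a point, $\tilde f=V+Ms_2\zeta$. If $|y-c'|\ge2r'$, then $|v_{c',r'}'(y)|=3$ and $\zeta'(y)v_{c',r'}'(y)\ge0$, so $|\partial_y\tilde f|\ge3$. If $|y-c'|\le2r'$, then $\partial_x\tilde f=b'-d'\le-3$. This proves Property~\ref{P2}.

The other properties hold with $(c',r')$ in place of $(c,r)$. The formulas show that $P\in C_b^\infty$. Since $4r'<r$, we have $\tilde f\ge\min\{f,V\}\ge1+10r\ge1+20r'$. For $|y-c'|\le r'$ we have $\tilde f=\tilde b:=b-\chi d$. For $x\ge X$ we have $\tilde f\ge V=\tilde b+v_{c',r'}$.

\emph{Step 5: the three conclusions.} By construction, $P=0$ for $x\le X-1$. For large $x$, we have $P=\psi\,(v_{c',r'}-d)$ and $d$ is constant. This gives the first conclusion. Next let $\theta\notin B$. Since $\Sigma\cup D$ is closed, $P=\Lambda$ near $\theta$. If $\theta\in C$, then $P=h$ near $\theta$, and so $\tilde f(\theta)\ge H(x)$. Otherwise $\theta\notin E(f,U,X)$, and $P=0$ near $\theta$. In both cases $\theta\notin E(\tilde f,\tilde U,X)$. This gives the second and third conclusions.
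\end{proof}

\subsection{Entire Approximation}

We measure approximation errors in the norm
\[
\|u\|_*=\sup_{(x,y)\in\R^2}\max\Big\{|u(x,y)|,\ \|\dot u(x,y)\|,\ \frac{|\partial_xu(x,y)|}{g(x)}\Big\}.
\]
Let $u^\sigma$ be the convolution of $u$ with the centered Gaussian density of covariance $\sigma^2I$. If $u$ is continuous and has at most linear growth, then $u^\sigma$ is entire, since the convolution integral converges locally uniformly on $\mathbb C^2$.

\begin{lemma}\label{lem:smooth}
The function $f_0^\sigma$ is benign, and $\|f_0^\sigma-f_0\|_*\to0$ as $\sigma\to0$. If $P$ is as in Proposition~\ref{prop:lift}, then $P^\sigma\in C_b^\infty$, and the following hold as $\sigma\to0$.
\begin{enumerate}
\item $\partial^\alpha P^\sigma\to\partial^\alpha P$ uniformly for every $\alpha$, and $\|P^\sigma-P\|_*\to0$.
\item If $X>1$, then $P^\sigma\to0$ uniformly on $\{z\in\mathbb C^2:\|z\|\le(X-1)/3\}$.
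\end{enumerate}
\end{lemma}

\begin{proof}
Convolution commutes with differentiation and preserves upper and lower bounds. The functions $f_0$ and $P$ and all their derivatives are globally Lipschitz continuous, which gives the uniform convergence. It remains to treat the weighted term of the norm and the second statement.

For $f_0$, we have $|g(x+t)/g(x)-1|\le2^{|t|}-1$, and the Gaussian average of the right side tends to $0$. For $P$, let $\partial_xP=0$ for $x\ge X'$, where $X'\ge0$. On $\{x\le X'+1\}$, the weight $1/g$ is bounded. On $\{x\ge X'+1\}$, the Gaussian tail bound gives
\[
|\partial_xP^\sigma(x,y)|/g(x)\le2^x\,e^{-(x-X')^2/(2\sigma^2)}\sup|\partial_xP|,
\]
which tends to $0$ uniformly.

Finally, let $R=(X-1)/3>0$ and $\|z\|\le R$. The support of $P$ is at distance at least $2R$ from $\operatorname{Re}z$. The imaginary part of $z$ multiplies the modulus of the kernel by at most $e^{R^2/(2\sigma^2)}$. The Gaussian mass outside the centered disc of radius $2R$ is $e^{-2R^2/\sigma^2}$. Hence $|P^\sigma(z)|\le e^{-3R^2/(2\sigma^2)}\sup|P|$.
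\end{proof}

A method may respond discontinuously to its answers, so even a tiny approximation error could change its run. We mask such errors with a random function. Let $\xi_\beta$, indexed by multi-indices $\beta$, be independent standard normal variables that are independent of the seed. Set
\[
Z(\theta)=\sum_\beta\xi_\beta\varphi_\beta(\theta),\qquad\varphi_\beta(\theta)=\kappa\,e^{-x^2-y^2}\,\theta^\beta/\beta!.
\]
Almost surely $|\xi_\beta|=O(2^{|\beta|})$. The series $\sum_\beta\xi_\beta z^\beta/\beta!$ is then entire, and it and each of its derivatives are $O(e^{2|z_1|+2|z_2|})$. Thus, almost surely, $Z$ is entire, $Z\in C_b^\infty$ and $\|Z\|_*<\infty$. Fix $\kappa>0$ so that
\begin{equation}\label{eq:Z}
\Prob(\|Z\|_*\le1/2)\ge1/2.
\end{equation}
For a given method and a smooth function $A$, let $\Prob_A$ be the law of the seed and the answers when the method is run on $A+Z$. The seed together with the first $T$ answers is the \emph{$T$-history}.

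\begin{lemma}\label{lem:tv}
Suppose that $\partial^\alpha A_m\to\partial^\alpha A$ pointwise for every $\alpha$. Then, for every method and every $T$, the law of the $T$-history under $\Prob_{A_m}$ converges in total variation to its law under $\Prob_A$.
\end{lemma}

\begin{proof}
We may assume that no query is repeated. Indeed, we can store all answers and replace a repeated query by the first unused derivative query at the origin. The original history is then a fixed measurable function of the new one.

Let $L_t$ be the functional $u\mapsto\partial^{\alpha_t}u(p_t)$ of the $t$th query, and let $a_t$ be its answer. Then $a_t=L_tA+\langle w_t,\xi\rangle$, where $w_t=(L_t\varphi_\beta)_\beta\in\ell^2$. By Hermite interpolation, finite linear combinations of the $\varphi_\beta$ can match arbitrary answers to finitely many distinct queries. Hence $w_1,\dots,w_T$ are linearly independent. Let $o_1,\dots,o_T$ be their Gram--Schmidt orthonormalization, and let $\gamma_t=\langle o_t,\xi\rangle$. Then
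\begin{equation}\label{eq:tri}
a_t=L_tA+\sum_{s\le t}\langle w_t,o_s\rangle\gamma_s,\qquad\langle w_t,o_t\rangle>0.
\end{equation}
Here $L_t$, $w_t$ and $o_t$ are functions of $(\omega,a_1,\dots,a_{t-1})$ that do not depend on $A$. By \eqref{eq:tri}, conditioning on this history is the same as conditioning on $(\omega,\gamma_1,\dots,\gamma_{t-1})$. Orthogonal Gaussian components are independent. By induction, the components of $\xi$ orthogonal to $o_1,\dots,o_{t-1}$ therefore remain standard Gaussian given the history. In particular, $\gamma_t$ is conditionally standard normal.

It follows that the $T$-history has a density with respect to the product of the law of $\omega$ and Lebesgue measure on $\R^T$. This density is $\prod_t\phi(\gamma_t)/\langle w_t,o_t\rangle$, where $\phi$ is the standard normal density and the $\gamma_t$ solve \eqref{eq:tri}. For a fixed history it is a continuous function of $(L_1A,\dots,L_TA)$. The densities for $A_m$ thus converge pointwise to the density for $A$. By Scheff\'e's lemma, they converge in $L^1$.
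\end{proof}

\subsection{Arbitrary Consistent Methods}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $\M$ be a consistent method on $\R^n$, let $N_1,N_2,\dots$ be any positive integers, and let $\delta>0$. There is an entire function $F:\R^n\to[0,\infty)$ with $F(0)\le7$ such that, for the run of $\M$ on $F$,
\[
\sum_{j=1}^\infty\Prob(\text{neither }\Div_j\text{ nor }\Exp_j\text{ occurs})\le\delta.
\]
In particular, $\Div_j\cup\Exp_j$ occurs for all $j$ with probability at least $1-\delta$, and it occurs for all sufficiently large $j$ with probability one.
\end{theorem}

\begin{proof}
\emph{Step 1: reductions.} We use objectives that depend only on the first two coordinates. On these, $\M$ induces a consistent method on $\R^2$: project its points, and answer $0$ whenever it differentiates in another coordinate. We may thus assume that $n=2$.

Define a method $\M^+$ that simulates $\M$ and keeps a counter $\ell$, initially $1$. Immediately after $\M$ accepts a point $\theta$, the method $\M^+$ queries $\dot F(\theta)$. Then, as long as $\|\dot F(\theta)\|\le2^{-\ell}$, it evaluates $F(\theta)$ and increases $\ell$ by one. Call these extra evaluations \emph{audits}. The $j$th audit takes place at the first $2^{-j}$-stationary iterate. By consistency, $\M^+$ almost surely makes infinitely many objective evaluations on each benign function. From now on, $\Prob_A$ refers to $\M^+$.

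Let $K_j=N_j+j$. Choose a continuous function $H>0$ with $H(x)\ge N_j+8$ whenever $x\ge j$. For a Borel set $E$, let $\Gamma(i,T,E)$ be the event that the first $T$ queries include at least $i$ objective evaluations, and that the first $i$ of these are made at points outside $E$. This event depends only on the $T$-history, and it is certain when $i=0$.

\emph{Step 2: the recursion.} List the pairs $(j,i)$ with $j\ge1$ and $1\le i\le K_j$ in lexicographic order, and number them $m=1,2,\dots$. The steps with a common $j$ form \emph{stage $j$}. Put $\eta_m=\delta2^{-m}/12$. We construct valleys $(f_m,U_m)$, benign functions $A_m$ and times $T_m$. We abbreviate $E_m^\ell=E(f_m,U_m,\ell)$.

Start from $f_0$, $U_0=\emptyset$ and $T_0=0$. By Lemma~\ref{lem:smooth}, choose a benign $A_0$ with $\|A_0-f_0\|_*\le1/4$. Now consider step $m$, with pair $(j,i)$. Since $A_{m-1}+Z$ is almost surely benign, there is $T_m>T_{m-1}$ with
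\begin{equation}\label{eq:T}
\Prob_{A_{m-1}}\big(\Gamma(i,T_m,\emptyset)\big)\ge1-\eta_m.
\end{equation}
Let $\mu_m$ be the sum of the laws, under $\Prob_{A_{m-1}}$, of the first $T_m$ query points. Apply Proposition~\ref{prop:lift} to $(f_{m-1},U_{m-1})$ with $X=j$, $\mu=\mu_m$ and $\eta=\eta_m$. This gives $(f_m,U_m)$, $B_m$ and $P_m=f_m-f_{m-1}$. Set $A_m=A_{m-1}+P_m^\sigma$. By Lemmas \ref{lem:smooth} and \ref{lem:tv}, we can take $\sigma$ so small that
\begin{itemize}
\item[(a)] $\|P_m^\sigma-P_m\|_*\le2^{-m-2}$;
\item[(b)] if $j\ge2$, then $|P_m^\sigma|\le2^{-m}$ on the complex ball of radius $(j-1)/3$;
\item[(c)] the laws of the $T_m$-history under $\Prob_{A_m}$ and $\Prob_{A_{m-1}+P_m}$ differ by at most $\eta_m$ on every event.
\end{itemize}
The function $A_m$ is benign, so the recursion can continue.

\emph{Step 3: the effect of one step.} Run $\M^+$ on $A_{m-1}+Z$ and on $A_{m-1}+P_m+Z$, with the same seed and the same $Z$. Except with probability at most $\mu_m(B_m)<\eta_m$, the first $T_m$ query points of the first run avoid $B_m$. Suppose that they do. By the second conclusion of Proposition~\ref{prop:lift}, adding $P_m$ changes the answer to none of these queries, apart from objective evaluations in $E_{m-1}^j$. So, within the first $T_m$ queries, the two runs make the same queries up to and including the first objective evaluation in $E_{m-1}^j$.

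Suppose in addition that the first run lies in $\Gamma(i-1,T_{m-1},E_{m-1}^j)$ and in $\Gamma(i,T_m,\emptyset)$. Then both runs make their first $i$ evaluations at the same times and points. These points avoid $B_m$, which contains $E_m^j$. With \eqref{eq:T} and (c), we obtain
\begin{equation}\label{eq:progress}
\Prob_{A_m}\big(\Gamma(i,T_m,E_m^j)\big)\ge\Prob_{A_{m-1}}\big(\Gamma(i-1,T_{m-1},E_{m-1}^j)\big)-3\eta_m.
\end{equation}

Next let $\ell<j$ be a completed stage, and let $S_\ell\le T_m$ be the time chosen at its last step. Suppose instead that the first run lies in $\Gamma(K_\ell,S_\ell,E_{m-1}^\ell)$. Since $E_{m-1}^j\subset E_{m-1}^\ell$, both runs make their first $K_\ell$ evaluations at the same times and points, and $f_m=f_{m-1}$ at these points. Since $U_m\supset U_{m-1}$, these points also avoid $E_m^\ell$. With (c), we obtain
\begin{equation}\label{eq:persist}
\Prob_{A_m}\big(\Gamma(K_\ell,S_\ell,E_m^\ell)\big)\ge\Prob_{A_{m-1}}\big(\Gamma(K_\ell,S_\ell,E_{m-1}^\ell)\big)-2\eta_m.
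\end{equation}

Fix $j$. Apply \eqref{eq:progress} throughout stage $j$, starting from the certain event with $i=0$, and apply \eqref{eq:persist} afterwards. The first step of stage $j$ has index at least $j$. Hence, for every $m$ after stage $j$,
\begin{equation}\label{eq:stage}
\Prob_{A_m}\big(\Gamma(K_j,S_j,E_m^j)\big)\ge1-3\sum_{m'\ge j}\eta_{m'}=1-\delta2^{-j-1}.
\end{equation}

\emph{Step 4: the limit.} Once stage $j$ begins, neither $f_m$ nor $U_m$ changes on $\{x\le j-1\}$. They therefore have limits $f_\infty$ and $U_\infty$. These satisfy Property~\ref{P2}, with $f_\infty\ge1$ and $f_\infty(0)=6$. The indicator of $E_m^j$ converges pointwise to that of $E_\infty^j=E(f_\infty,U_\infty,j)$. By (b), the functions $A_m$ converge locally uniformly on $\mathbb C^2$, and hence with all derivatives, to an entire function $A_\infty$. By (a), $\|A_\infty-f_\infty\|_*\le1/2$.

By Lemma~\ref{lem:tv} with $T=S_j$, replacing $\Prob_{A_m}$ by $\Prob_{A_\infty}$ changes the left side of \eqref{eq:stage} by an amount that tends to $0$. Bounded convergence then gives
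\[
\Prob_{A_\infty}(\Gamma_j)\ge1-\delta2^{-j-1},\qquad\text{where }\Gamma_j=\Gamma(K_j,S_j,E_\infty^j).
\]
The expected number of $j$ for which $\Gamma_j$ fails is thus at most $\delta/2$. By \eqref{eq:Z} and Fubini's theorem, there is an entire realization $z$ of $Z$ with $\|z\|_*\le1/2$ for which this expected number, taken over the seed alone, is at most $\delta$. Define $F=A_\infty+z$.

\emph{Step 5: the conclusion.} The function $F$ is entire and $\|F-f_\infty\|_*\le1$. Hence $F\ge0$ and $F(0)\le7$. By Property~\ref{P2}, $\|\dot F(x,y)\|\ge g(x)$ for $x\notin U_\infty$, and $\|\dot F(x,y)\|\ge2$ for $x\in U_\infty$. Every $2^{-j}$-stationary point $\theta=(x,y)$ therefore has $x\notin U_\infty$ and $x>j$. If such a point lies outside $E_\infty^j$, then
\begin{equation}\label{eq:high}
F(\theta)\ge H(x)-1\ge N_j+7\ge F(0)+N_j.
\end{equation}

Suppose that $\Gamma_j$ occurs, and consider the first $N_j+j$ objective evaluations of $\M^+$. If they include the $j$th audit, then \eqref{eq:high} applies to the first $2^{-j}$-stationary iterate, and $\Div_j$ occurs. If they do not, then more than $N_j$ of them were made by $\M$ itself before it accepted any $2^{-j}$-stationary iterate, and $\Exp_j$ occurs. This proves the displayed bound. The last sentence of the theorem follows from the union bound and the Borel--Cantelli lemma.
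\end{proof}

\subsection{Families of Methods}

Because Theorem~\ref{thm:main} holds with probability one, the objective need not be fitted to a particular method or starting point.

\begin{corollary}\label{cor:family}
Let $n\ge2$ and $N_j\to\infty$. For each $i\in\mathbb N$, let $\M_i(\pi)$ be a consistent method that depends measurably on a parameter $\pi$ in a $\sigma$-finite measure space $\Pi_i$. The parameter may include the starting point. There is one entire function $F\ge0$ such that, for every $i$ and almost every $\pi\in\Pi_i$, the run of $\M_i(\pi)$ on $F$ almost surely has the following properties.
\begin{enumerate}
\item If it makes finitely many objective evaluations, then $\Div_j$ occurs for all large $j$, and so $\limsup_kF(\theta_k)=\infty$.
\item If $\sup_kF(\theta_k)<\infty$, then $\Exp_j$ occurs for all large $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Discard any $\Pi_i$ of measure zero. Draw $i$ from a distribution with full support, draw $\pi$ from a probability measure with the same null sets as the measure on $\Pi_i$, and run $\M_i(\pi)$. This is a consistent method, so Theorem~\ref{thm:main} provides $F$. By Fubini's theorem, for every $i$ and almost every $\pi$, almost surely $\Div_j\cup\Exp_j$ occurs for all large $j$. Since $N_j\to\infty$, each of the two hypotheses excludes one of these events for large $j$.
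\end{proof}

The first conclusion applies to gradient descent with step sizes $a(k+1)^{-p}$, where $a>0$ and $0<p\le1$ \cite[Proposition 1.2.4]{Bertsekas}, to WNGrad \cite{WNGrad}, and to Adagrad-like methods \cite{GJT}. The cited results show that these methods satisfy $\inf_k\|\dot F(\theta_k)\|=0$ whenever $F$ is bounded below and $\dot F$ is bounded and globally Lipschitz continuous. So all of them have unbounded objective values on one entire function, for almost every starting point and almost every choice of parameters. The second conclusion applies, on the same function, to Armijo backtracking \cite{Armijo}. The family can also include every consistent method that has a finite description, since there are only countably many.

\subsection{Methods with Escaping Iterates}

In Corollary~\ref{cor:family}, the limit superior cannot be replaced by a limit. Indeed, a method that accepts the points of a dense sequence one after another is consistent and has $\liminf_kF(\theta_k)=\inf F$. The examples in \cite{VP24,VP25} do give a limit, because the queries of their methods leave every bounded set. For such methods, a simple version of their argument works in every dimension and with randomization.

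\begin{proposition}
Let a method make no objective evaluations, and let $\Phi$ be a smooth function on which its query points and iterates tend to infinity almost surely. For every $\delta>0$, there is a smooth function $F$, bounded below, such that the following holds with probability at least $1-\delta$: the runs on $F$ and $\Phi$ coincide, $\dot F(\theta_k)=\dot\Phi(\theta_k)$ for all $k$, and $F(\theta_k)\to\infty$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of norms of the query points and iterates of the run on $\Phi$. It is almost surely locally finite, and only countably many numbers belong to it with positive probability. Hence, for each integer $i\ge0$, there is a nondegenerate compact interval $J_i\subset(i,i+1)$ that meets $\mathcal R$ with probability at most $\delta2^{-i-1}$. Let $s_i$ be smooth and nondecreasing, equal to $0$ to the left of $J_i$ and to $1$ to its right. Set
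\[
F(\theta)=\Phi(\theta)+\sum_{i\ge0}\Big(i+\max_{\|p\|\le i+2}|\Phi(p)|\Big)s_i(\|\theta\|).
\]
Then $F(\theta)\ge i$ for $i+1\le\|\theta\|\le i+2$. With probability at least $1-\delta$, the set $\mathcal R$ misses every $J_i$. In that case $F-\Phi$ is constant near every query point and iterate, and the claims follow.
\end{proof}

For $n=1$ and a deterministic method, this recovers \cite[Proposition 1]{VP25}, by taking $\Phi$ to interpolate the derivative values assumed there.

\section{Reliable Methods without Objective Evaluations}

We now show that three features of Theorem~\ref{thm:main} are necessary: the restriction $n\ge2$, the absence of stationary points of $F$, and the uncontrolled growth of $\ddot F$. The methods in this section mark the limits of the theorem and are not meant to be efficient.

\subsection{Dimension One and Objectives with a Stationary Point}

\begin{proposition}\label{prop:oned}
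For each $n$, there is a deterministic method that queries only gradients and has the following property. If $F$ is bounded below and $\dot F$ is locally Lipschitz continuous, then $\|\dot F(\theta_k)\|<1/k$ for all $k\ge1$. If in addition $n=1$ or $F$ has a stationary point, then $\sup_kF(\theta_k)<\infty$.
\end{proposition}

\begin{proof}
For $n\ge2$, let $D=\R^n$. For $n=1$, let $D=[0,\infty)$ if $\dot F(0)\le0$, and let $D=(-\infty,0]$ otherwise. Set $\theta_0=0$. To find $\theta_k$, query the gradient on the finite grids
\[
\{\theta\in D\cap2^{-i}\mathbb Z^n:\|\theta\|\le i\},\qquad i=k,k+1,\dots,
\]
until one of them contains a point with gradient norm less than $1/k$. Accept such a point of least norm in that grid.

The search ends because $\dot F$ is continuous and $\inf_D\|\dot F\|=0$. For $D=\R^n$, the latter holds because a minimizer of $F(\theta)+\epsilon(1+\|\theta\|^2)^{1/2}$ is $\epsilon$-stationary. For $n=1$, it holds because either $\dot F$ vanishes somewhere in $D$, or $F$ decreases along $D$ away from $0$ and is bounded below. In this last case we also have $F(\theta_k)\le F(0)$.

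It remains to treat the case in which $D$ contains a stationary point $\theta^*$. Let $L$ be a Lipschitz constant of $\dot F$ near $\theta^*$. For large $k$, every grid with $i\ge k$ has a point within $\sqrt n\,2^{-k}$ of $\theta^*$. The gradient norm there is at most $L\sqrt n\,2^{-k}<1/k$. Hence $\|\theta_k\|\le\|\theta^*\|+1$ for large $k$, and $F(\theta_k)$ is bounded.
\end{proof}

Together with Corollary~\ref{cor:family}, this answers the question of \cite{VP25} in the following form. A method without objective evaluations that guarantees $\inf_k\|\dot F(\theta_k)\|=0$ and a bounded optimality gap, on all locally Lipschitz smooth functions that are bounded below, exists if and only if $n=1$.

\subsection{Objectives with a Known Growth Rate}

\begin{proposition}\label{prop:growth}
Let $L:[0,\infty)\to[1,\infty)$ be nondecreasing. There is a deterministic method that queries only gradients and has the following property. Suppose that $F$ is twice continuously differentiable and bounded below, and that $\|\ddot F(\theta)\|\le C\,L(\|\theta\|)$ for some unknown $C$. Then $\|\dot F(\theta_k)\|<1/k$ for all $k\ge1$, and $F(\theta_k)\le F(0)$ for all $k\ge C$.
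\end{proposition}

\begin{proof}
Set $\theta_0=0$. To find $\theta_k$, interleave the recursions
\[
z\leftarrow z-\frac{\dot F(z)}{i\,L(\|z\|+1)+\|\dot F(z)\|},\qquad i=k,k+1,\dots,
\]
each started at $0$ and each advanced infinitely often. Accept the first point found with gradient norm less than $1/k$.

Every step has length less than $1$. If $i\ge C$, the denominator therefore bounds the Hessian along the step, and $F$ decreases by at least $\|\dot F(z)\|/2$ times the step length. Suppose that such a recursion kept its gradient norm at least $1/k$ forever. Since $F$ is bounded below, its path would have finite length and would be bounded. Its step lengths would then be bounded away from zero, which is a contradiction. So the search ends. For $k\ge C$, all of the recursions decrease $F$.
\end{proof}

The choice $L(t)=\exp(e^t)$ covers all polynomials and all entire functions of finite order. Thus neither class can replace the entire functions in Theorem~\ref{thm:main}.

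\section{Conclusion}

The two failures that Varner and Patel observed for particular algorithms cannot both be removed by a better algorithm. In dimension two or higher, every consistent method suffers one of them on some nonnegative entire function, with probability one and at any prescribed rate. Randomization, higher derivatives and unlimited derivative queries do not help. Our objectives are worst cases, and we do not claim that they arise from statistical models. They show that a guarantee of both reliability and economy must use more than local smoothness and a lower bound. For objective evaluations, Propositions \ref{prop:oned} and \ref{prop:growth} show that a stationary point or a known growth rate of the Hessian is enough.

\end{document}
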